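# The Geometry of Bounded Feasible Sets under Weak AKKT Regularity in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak AKKT regularity is a constraint qualification designed for weak limits of approximate KKT points. We ask which sets can satisfy it at all of their points if the constraints describing them may be chosen freely. The decision space is reflexive and infinite dimensional, and weak limits of asymptotically feasible sequences are assumed to be feasible. For systems $G(x)\in K$ without an abstract constraint, the possible nonempty, bounded, connected feasible sets are exactly the compact, connected, finite-dimensional $C^1$-manifolds without boundary whose tangent bundle is stably trivial. Thus, a sphere of finite dimension can occur, but a line segment or a projective plane cannot. If an abstract constraint $x\in C$ is allowed, a bounded, connected, subsmooth feasible set must still be norm compact.

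**Key words.** Asymptotic KKT Regularity, Constraint Qualifications, Weak Convergence, Stably Parallelizable Manifolds

**AMS subject classifications.** 49K27, 90C48, 57R25

## 1. Introduction

Let $X$ be an infinite-dimensional reflexive real Banach space and $Y$ a real Banach space. The problem under study is

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in C,\quad G(x)\in K. \tag{P}$$

The mappings $f\colon X\to\mathbb R$ and $G\colon X\to Y$ are continuously Fréchet differentiable, and $C\subset X$, $K\subset Y$ are nonempty, closed, and convex. We call $(Y,G,K,C)$ a *description* of the feasible set $\mathcal F:=C\cap G^{-1}(K)$.

Börgens, Kanzow, Mehlitz, and Wachsmuth [4] extended the cone-continuity property of [1] to (P) in three ways: s-, sw-, and w-AKKT regularity. The last of these admits weakly convergent primal sequences, which is what numerical methods provide. Their proof that local minimizers are asymptotic KKT points rests on the condition

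$$x_k\in C,\quad x_k\rightharpoonup x,\quad \operatorname{dist}(G(x_k),K)\to0\quad\Longrightarrow\quad G(x)\in K. \tag{$*$}$$

We say that a description is **w-regular** if $(*)$ holds and every feasible point is w-AKKT regular.

The Robinson–Zowe–Kurcyusz constraint qualification (RZKCQ) implies sw-AKKT regularity. In [4], it yields w-AKKT regularity under the further assumptions that $C=X$ and that $G$ and $G'$ are completely continuous. Since constraint qualifications depend on the description, one may hope to avoid such assumptions by modeling the feasible set differently. This raises the question:

*Which sets possess a w-regular description?*

We obtain the following answers.

- For $C=X$, a nonempty, bounded, connected set has a w-regular description if and only if it is a compact, finite-dimensional $C^1$-manifold without boundary which is stably parallelizable (Theorem 6.4).
- For arbitrary $C$, a bounded, connected, subsmooth set with a w-regular description is norm compact (Theorem 4.2). In particular, no description of nontrivial box constraints in $L^2(\Omega)$ is w-regular.
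- For a w-regular description with $C=X$ and possibly unbounded feasible set, the constraint violation is weakly sequentially continuous, within a small ball, at each point whose linearization cone is not a subspace (Theorem 5.2).

Earlier work mostly gives sufficient conditions. Complete continuity is used to pass to weak limits in [4, 10], and asymptotic stationarity has since been extended to non-Lipschitzian and continuous-time problems [11, 13]. The geometry forced by Mangasarian–Fromovitz-type conditions in finite dimensions is studied in [9, 12]. We are not aware of any earlier classification of feasible sets under an AKKT-type condition.

Several of our tools are classical. Section 3 adapts the penalty argument of [4] and invariance arguments as in [6]. Section 4 uses a derivation in the spirit of Szlenk [15]. The last step in Section 6 is the Atiyah–Jänich index bundle [2], whose connection with zero sets of Fredholm mappings is familiar from [8].

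Section 2 fixes the notation, and Section 3 constructs feasible curves. Compactness is proved in Section 4. Sections 5 and 6 contain the local and the global theory for $C=X$. Examples and final remarks follow in Sections 7 and 8.

## 2. Preliminaries

Topological terms refer to the norm unless stated otherwise. We write $B_r(x)$ for closed balls, $\mathcal N_A$ for the normal cone of a convex set, and

$$\widehat{\mathcal N}_A(x):=\{v\in X^*\mid \langle v,x'-x\rangle\le o(\|x'-x\|)\text{ for }x'\in A\}$$

for the Fréchet normal cone. We set

$$g(x):=\operatorname{dist}(G(x),K),\qquad \Lambda:=\Big\{\lambda\in Y^*\Bigm|\sup_{y\in K}\langle\lambda,y\rangle<\infty\Big\},\qquad \phi_\lambda(x):=\inf_{y\in K}\langle\lambda,G(x)-y\rangle .$$

For $\lambda\in\Lambda$, the function $\phi_\lambda$ differs from $\langle\lambda,G(\cdot)\rangle$ by a constant. It is positively homogeneous and superadditive in $\lambda$, and $\phi_\lambda\le\|\lambda\|g$. For feasible $x$, we have $\mathcal N_K(G(x))=\{\lambda\in\Lambda\mid\phi_\lambda(x)=0\}$. With $d_K:=\operatorname{dist}(\cdot,K)$, the subgradient inequality gives

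$$\mu\in\partial d_K(G(x))\quad\Longrightarrow\quad \mu\in\Lambda,\quad\|\mu\|\le1,\quad\phi_\mu(x)\ge g(x). \tag{2.1}$$

For $x\in C$ and $r\ge0$, the set-valued mapping of [4] reads

$$\mathcal M(x,r):=\{G'(x)^*\lambda+\nu\mid\lambda\in\Lambda,\ \phi_\lambda(x)\ge-r,\ \nu\in\mathcal N_C(x)\}.$$

A feasible point $x$ is a KKT point if $-f'(x)\in\mathcal M(x,0)$.

**Definition 2.1** ([4, Definition 4.4]). A point $\bar x\in\mathcal F$ is *w-AKKT regular* if the conditions $x_k\in C$, $x_k\rightharpoonup\bar x$, $r_k\searrow0$, $v_k\in\mathcal M(x_k,r_k)$, and $v_k\rightharpoonup v$ imply $v\in\mathcal M(\bar x,0)$.

For $x\in\mathcal F$, we abbreviate

$$N(x):=\mathcal M(x,0),\quad T(x):=N(x)^\circ,\quad S(x):=T(x)-T(x),\quad L(x):=T(x)\cap(-T(x)).$$

Thus, $T(x)$ is the linearization cone, $S(x)$ its span, and $L(x)$ its lineality space. We also put $\omega_x(t):=\sup_{x'\in B_t(x)}\|G'(x')-G'(x)\|$. This is a Lipschitz constant of $G-G'(x)$ on $B_t(x)$, and it tends to $0$ with $t$.

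We use Ekeland's principle, Clarke's sum, product, and chain rules [5], and the following properties of reflexive spaces, see [7, 14].

- There is an equivalent norm which is Fréchet differentiable away from $0$. All our statements are invariant under renorming, so we fix such a norm on $X$.
- Bounded, weakly sequentially closed sets are weakly compact.
- Lipschitz curves are differentiable almost everywhere.
- Every closed infinite-dimensional subspace contains a weakly null sequence of unit vectors.
- Let $E\neq\emptyset$ be weakly compact. For a dense set of $v\in X^*$, all maximizing sequences of $v$ on $E$ converge in norm to one point. We say that $v$ *strongly exposes* $E$ at that point.

A closed set $A$ is *subsmooth* at $\bar x\in A$, cf. [3], if for each $\varepsilon>0$ we have $\langle v,x'-x\rangle\le\varepsilon\|v\|\|x'-x\|$ for all $x,x'\in A$ near $\bar x$ and all $v\in\widehat{\mathcal N}_A(x)$. It is subsmooth if this holds at all of its points. Convex sets and $C^1$-submanifolds are examples.

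A manifold $M$ is *stably parallelizable* if $TM\oplus(M\times\mathbb R^j)$ is a trivial vector bundle for some $j$.

## 3. Saturated Sets and Feasible Curves

From here through Lemma 6.3, a w-regular description with $\mathcal F\ne\emptyset$ is fixed. By $(*)$, the set $\mathcal F$ is weakly sequentially closed. Moreover,

$$x_k\in\mathcal F,\quad x_k\rightharpoonup x,\quad v_k\in N(x_k),\quad v_k\rightharpoonup v\quad\Longrightarrow\quad v\in N(x). \tag{3.1}$$

In particular, $N(x)$ is a closed convex cone, so $N(x)=T(x)^\circ$. The first lemma is essentially contained in [4]. We include a proof because it will be reused.

**Lemma 3.1.** *Let $x\in\mathcal F$.*

*(a) We have $N(x)=\widehat{\mathcal N}_{\mathcal F}(x)$.*

*(b) If $x_k\to x$ in $\mathcal F$ and $d\in T(x)$, then $\operatorname{dist}(d,T(x_k))\to0$.*

*Proof.* (a) The inclusion "$\subset$" follows from the differentiability of $G$. Let $v\in\widehat{\mathcal N}_{\mathcal F}(x)$ and $\varepsilon>0$. Choose $\rho\in(0,\varepsilon)$ with $\langle v,x'-x\rangle\le\varepsilon\|x'-x\|$ on $\mathcal F\cap B_\rho(x)$, and consider

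$$J_k(x'):=-\langle v,x'-x\rangle+2\varepsilon\|x'-x\|+k\,g(x')\quad\text{on }C\cap B_\rho(x).$$

Ekeland's principle gives a point $x_k$ with $J_k(x_k)\le0$ which minimizes $J_k+\varepsilon\|\cdot-x_k\|$. Then $g(x_k)\to0$. By $(*)$, a subsequence converges weakly to some $\hat x\in\mathcal F\cap B_\rho(x)$, and along it

$$2\varepsilon\limsup\|x_k-x\|\le\langle v,\hat x-x\rangle\le\varepsilon\|\hat x-x\|\le\varepsilon\liminf\|x_k-x\|. \tag{3.2}$$

Hence $x_k\to x$. For large $k$, Clarke's calculus and (2.1) yield $\operatorname{dist}(v,\mathcal M(x_k,0))\le3\varepsilon$. Letting $\varepsilon\to0$, regularity gives $v\in N(x)$.

(b) Combine (3.1) with the formula $\operatorname{dist}(d,T(x_k))=\max\{\langle v,d\rangle\mid v\in N(x_k),\ \|v\|\le1\}$. ∎

**Definition 3.2.** A nonempty, weakly sequentially closed set $E\subset\mathcal F$ is *saturated* if $\widehat{\mathcal N}_E(x)\subset N(x)$ for all $x\in E$.

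By Lemma 3.1, $\mathcal F$ is saturated. If $E$ is saturated and $x'\notin E$, then $x'$ has a nearest point $e\in E$. The derivative $v$ of the norm at $x'-e$ is a Fréchet normal to $E$ at $e$, so

$$v\in N(e),\qquad\|v\|=1,\qquad\langle v,x'-e\rangle=\|x'-e\|. \tag{3.3}$$

The next estimate is uniform on a *weak* neighborhood and over all saturated sets.

**Lemma 3.3.** *Let $\bar x\in\mathcal F$, let $D\subset T(\bar x)$ be compact, and let $\varepsilon,R>0$. There are a weak neighborhood $W$ of $\bar x$ and $\tau>0$ such that*

$$\operatorname{dist}(x+td,E)\le\varepsilon t$$

*for all saturated $E$, all $x\in E\cap W\cap B_R(\bar x)$, $d\in D$, and $t\in[0,\tau]$.*

*Proof.* Let $A$ consist of all $e\in\mathcal F\cap B_{R+1}(\bar x)$ such that $\langle v,d\rangle\ge\varepsilon$ for some $d\in D$ and some $v\in N(e)$ with $\|v\|\le1$. By (3.1), $A$ is weakly compact, and $\bar x\notin A$. Choose a weak neighborhood $V$ of $0$ such that $\bar x+V+V$ misses $A$. Set $W:=\bar x+V$, and choose $\tau$ with $B_{2\tau\|d\|}(0)\subset V\cap B_1(0)$ for all $d\in D$.

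The function $h(t):=\operatorname{dist}(x+td,E)$ is Lipschitz, and $h(0)=0$. Suppose $h(t)>0$, and take $e$ and $v$ as in (3.3) for $x'=x+td$. Then $\|e-x\|\le2t\|d\|$, so $e\notin A$. Therefore,

$$h(t+s)\le\|x+td-e+sd\|=h(t)+s\langle v,d\rangle+o(s)\le h(t)+\varepsilon s+o(s)\qquad(s\searrow0).$$

Thus, $h'\le\varepsilon$ almost everywhere on $\{h>0\}$, which proves the claim. ∎

**Lemma 3.4.** *Let $\bar x\in\mathcal F$.*

*(a) For compact $D\subset T(\bar x)$ and $\varepsilon>0$, there is $\rho>0$ with the following property. For all $x\in\mathcal F\cap B_\rho(\bar x)$ and $d\in D$, there is a curve $\gamma\colon[0,\rho]\to\mathcal F$ such that $\gamma(0)=x$ and $s\mapsto\gamma(s)-sd$ is $\varepsilon$-Lipschitz.*

*(b) For each $d\in S(\bar x)$, there are $x_k\to\bar x$ in $\mathcal F$ and $d_k\in L(x_k)$ with $d_k\to d$.*

*Proof.* (a) Apply Lemma 3.3 with $E=\mathcal F$ and $R=1$. For small $\rho$ and every $n$, it provides feasible points $x_0=x,x_1,\dots,x_n$ in $W\cap B_1(\bar x)$ with

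$$\|x_{j+1}-x_j-\tfrac\rho n d\|\le\varepsilon\tfrac\rho n .$$

Let $\gamma$ be the pointwise weak limit of the interpolating polygons along a free ultrafilter. It takes values in the weakly compact set $\mathcal F\cap B_1(\bar x)$. The Lipschitz bound survives by weak lower semicontinuity of the norm.

(b) If a feasible curve $\gamma$ is differentiable at an interior parameter $s$, then $\pm\gamma'(s)$ are tangent to $\mathcal F$. Hence $\gamma'(s)\in L(\gamma(s))$. Together with (a), this proves the claim for $d\in T(\bar x)$.

Now let $d=d'-d''$ with $d',d''\in T(\bar x)$. Apply the case just proved to $d''$, and Lemma 3.1(b) to $d'$. This gives $x_k\to\bar x$ and vectors in $T(x_k)$ converging to $d$. Another application of the first case, now at each $x_k$, finishes the proof. ∎

## 4. Compactness of the Feasible Set

**Proposition 4.1.** *If $\mathcal F$ is bounded, it contains a norm compact saturated set.*

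*Proof. Step 1: a minimal set.* Saturated sets are now weakly compact. Let $E$ be the intersection of a chain of saturated sets $E_i$. It is nonempty and weakly compact.

Fix $x\in E$, $d\in T(x)$, and $\varepsilon>0$. By Lemma 3.3, there is $\tau>0$ such that $B_{\varepsilon t}(x+td)$ meets every $E_i$ for all $t\le\tau$. By weak compactness, this ball meets $E$. So $d$ is tangent to $E$, and $\widehat{\mathcal N}_E(x)\subset T(x)^\circ=N(x)$. Zorn's lemma now gives a minimal saturated set, again denoted by $E$.

*Step 2: a local measure of noncompactness.* Let $\chi(A)$ be the infimum of all $r>0$ such that finitely many balls of radius $r$ cover $A$. The function

$$\beta(x):=\inf\{\chi(E\cap O)\mid O\text{ weakly open},\ x\in O\}$$

is weakly upper semicontinuous on $E$. We claim that for $x\in E$, $d\in T(x)$, $\eta>0$, and all small $t>0$,

$$\text{there is }x'\in E\cap B_{\eta t}(x+td)\text{ with }\beta(x')\ge\beta(x)-\eta t. \tag{4.1}$$

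Take $W$ and $\tau$ from Lemma 3.3 for the point $x$, the tolerance $\eta$, and $R>\operatorname{diam}\mathcal F$. For $t\le\tau$, the ball $Q:=B_{\eta t}(x+td)$ meets $E$.

Suppose that (4.1) fails. Then $\beta(x)-\eta t>0$. Since $Q$ is weakly compact and $\chi(A\cup A')=\max\{\chi(A),\chi(A')\}$, there is a weakly open set $O\supset Q$ with $\chi(E\cap O)<\beta(x)-\eta t$. Choose a weakly open neighborhood $V$ of $0$ with $Q+V\subset O$ and $x+V\subset W$.

For $x''\in E\cap(x+V)$, the ball $B_{\eta t}(x''+td)$ meets $E$ and lies in $O$. Hence

$$E\cap(x+V)\subset(E\cap O)-td+B_{\eta t}(0).$$

This gives $\beta(x)\le\chi(E\cap O)+\eta t<\beta(x)$, a contradiction.

*Step 3: $\beta$ is constant.* Let $b:=\max_E\beta$. The set $E':=\{x\in E\mid\beta(x)=b\}$ is nonempty and weakly compact. We show that it is saturated.

Let $x\in E'$, $v\in\widehat{\mathcal N}_{E'}(x)$, and $\varepsilon>0$. Choose $\rho>0$ with $\langle v,x'-x\rangle\le\varepsilon\|x'-x\|$ on $E'\cap B_\rho(x)$. The weakly lower semicontinuous function

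$$x'\mapsto-\langle v,x'-x\rangle+2\varepsilon\|x'-x\|+k\,(b-\beta(x'))$$

has a minimizer $x_k$ on $E\cap B_\rho(x)$, with nonpositive value. Weak cluster points of $(x_k)$ belong to $E'$, so the argument in (3.2) gives $x_k\to x$.

For large $k$ and $d\in T(x_k)$, compare $x_k$ with the points provided by (4.1) at $x_k$. After division by $t$, we obtain

$$\langle v,d\rangle\le2\varepsilon\|d\|+(\|v\|+2\varepsilon+k)\,\eta\qquad\text{for every }\eta>0.$$

Thus $\langle v,d\rangle\le2\varepsilon\|d\|$ on $T(x_k)$. By Lemma 3.1(b), the same holds on $T(x)$. Since $\varepsilon$ was arbitrary, $v\in N(x)$. Minimality now gives $E'=E$.

*Step 4.* At a strongly exposed point of $E$, we have $\beta=0$. Hence $\beta\equiv0$, and weak compactness of $E$ yields $\chi(E)=0$. ∎

**Theorem 4.2.** *Let a w-regular description with nonempty, bounded feasible set be given, where $C$ is arbitrary.*

*(a) There is a nonempty norm compact set $E\subset\mathcal F$ such that, for every objective $f$, each minimizer of $f$ over $E$ is a KKT point of (P).*

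*(b) If $\mathcal F$ is connected and subsmooth, then $\mathcal F$ is norm compact.*

*Proof.* Take $E$ from Proposition 4.1. Then (a) follows from $-f'(x)\in\widehat{\mathcal N}_E(x)\subset N(x)$.

For (b), let $\mathcal F$ be subsmooth at $\bar x\in E$. If points $x'\in\mathcal F\setminus E$ accumulate at $\bar x$, so do their nearest points $e\in E$. Then (3.3) and Lemma 3.1(a) contradict subsmoothness with $\varepsilon=1/2$. So $E$ is a relative neighborhood of $\bar x$ in $\mathcal F$. Therefore, $E$ is open and closed in $\mathcal F$, and $E=\mathcal F$. ∎

## 5. Local Structure without Abstract Constraints

From here through Lemma 6.3, we assume $C=X$. The following lemma shows that a violated constraint allows every multiplier in $\Lambda$ to enter $\mathcal M$.

**Lemma 5.1.** *Let $x\in\mathcal F$ and $x_k\rightharpoonup x$, with $(G'(x_k))$ bounded and $\liminf g(x_k)>0$. Let $(\lambda_k)\subset\Lambda$ be bounded, with $\phi_{\lambda_k}(x_k)$ bounded from below. Then $\langle\lambda_k,G'(x_k)d\rangle\to0$ for all $d\in L(x)$.*

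*Proof.* Pick $\mu_k\in\partial d_K(G(x_k))$. By (2.1) and superadditivity, there is $\theta>0$ such that $\phi_{\mu_k+\theta\lambda_k}(x_k)\ge0$ for large $k$. So $G'(x_k)^*\mu_k$ and $G'(x_k)^*(\mu_k+\theta\lambda_k)$ are bounded sequences which eventually belong to $\mathcal M(x_k,0)$. Their weak cluster points lie in $N(x)$ and thus annihilate $L(x)$. Subtraction gives the claim. ∎

We call $\bar x\in\mathcal F$ a *defect point* if every ball around $\bar x$ contains a sequence $x_k\rightharpoonup\bar x$ with $\liminf g(x_k)>0$.

**Theorem 5.2.** *Let a w-regular description with $C=X$ be given, and let $\bar x$ be a defect point. For every $\varepsilon>0$, all $x\in\mathcal F$ near $\bar x$ satisfy*

$$|\langle\lambda,G'(\bar x)d\rangle|\le\varepsilon\|\lambda\|\|d\|\qquad\forall\lambda\in\Lambda,\ d\in S(x). \tag{5.1}$$

*In particular, $G'(\bar x)^*\Lambda\subset S(\bar x)^\perp$, and $T(\bar x)$ is a subspace.*

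*Proof.* Choose $t$ with $\omega_{\bar x}(2t)\le\varepsilon$ and a weakly null sequence $(z_k)\subset B_t(0)$ with $\liminf g(\bar x+z_k)>0$. Since $g$ is Lipschitz on $B_{2t}(\bar x)$, we have $\liminf g(x+z_k)>0$ for all $x$ in an open neighborhood $O\subset B_t(\bar x)$ of $\bar x$.

For $x\in\mathcal F\cap O$, $d\in L(x)$, and $\lambda\in\Lambda$, Lemma 5.1 gives $\langle\lambda,G'(x+z_k)d\rangle\to0$. This implies (5.1) for $d\in L(x)$. Lemma 3.4(b) extends the estimate to $S(x)$.

Taking $x=\bar x$ and $\varepsilon\to0$, we find $N(\bar x)\subset G'(\bar x)^*\Lambda\subset S(\bar x)^\perp$. Hence $T(\bar x)=S(\bar x)$. ∎

**Proposition 5.3.** *Let $\bar x\in\mathcal F$, and suppose that $S:=S(\bar x)$ has finite dimension $m$. Let $P$ be a bounded projection onto $S$ and $Z:=\ker P$.*

*(a) Near $\bar x$, the set $\mathcal F$ is an $m$-dimensional $C^1$-submanifold. It is parametrized by a $C^1$-mapping $p$, defined near $0\in S$, with $p(0)=\bar x$ and $P(p(\xi)-\bar x)=\xi$. Its tangent spaces are $T(x)=S(x)$, and $X=T(x)\oplus Z$.*

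*(b) There is a neighborhood of $\bar x$ in $\mathcal F$ on which all $\phi_\lambda$, $\lambda\in\Lambda$, are constant.*

*(c) There is $c>0$ with $\|z\|\le c\,g(p(\xi)+z)$ for all small $\xi\in S$ and $z\in Z$.*

*(d) There is $\kappa>0$ such that every $v\in N(\bar x)=S^\perp$ equals $G'(\bar x)^*\lambda$ for some $\lambda\in\mathcal N_K(G(\bar x))$ with $\|\lambda\|\le\kappa\|v\|$.*

*Proof. Step 1: the point $\bar x$.* We have $S^\perp\subset N(\bar x)$. Hence

$$S^\perp\cap\{G'(\bar x)^*\lambda\mid\lambda\in\mathcal N_K(G(\bar x)),\ \|\lambda\|\le1\}$$

is absorbing in $S^\perp$. It is convex, and it is closed by weak\* compactness. By Baire's theorem, it is a neighborhood of $0$ in $S^\perp$. This gives the multiplier bound in (d) for $v\in S^\perp$.

Define the closed set $\mathcal F_0:=\{x\in\mathcal F\mid\phi_\lambda(x)=\phi_\lambda(\bar x)\ \forall\lambda\in\Lambda\}$. Let $x\in\mathcal F_0\cap B_t(\bar x)$ and $x'\in B_t(\bar x)$. Choose $v\in S^\perp$ with $\|v\|\le1$ and $\langle v,x'-x\rangle=\operatorname{dist}(x'-x,S)$, and let $\lambda$ be a multiplier for $v$ with $\|\lambda\|\le\kappa$. Since $\phi_\lambda(x)=0$ and $\phi_\lambda(x')\le\kappa g(x')$, we obtain

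$$\operatorname{dist}(x'-x,S)\le\kappa\,g(x')+\kappa\,\omega_{\bar x}(t)\|x'-x\|. \tag{5.2}$$

Note that $\|u-Pu\|\le\|I-P\|\operatorname{dist}(u,S)$ for $u\in X$. Thus, (5.2) gives $c>0$ such that

$$\|z\|\le c\,g(x+z)\qquad\text{for all }x\in\mathcal F_0\text{ near }\bar x\text{ and all small }z\in Z. \tag{5.3}$$

Since $Z$ contains a weakly null sequence of unit vectors, $\bar x$ is a defect point. Theorem 5.2 gives $T(\bar x)=S$, which completes the proof of (d).

*Step 2: nearby points.* By (d) and (5.1), we have $\|d-Pd\|\le\frac12\|d\|$ for all $x\in\mathcal F$ near $\bar x$ and $d\in S(x)$. So $P$ is injective on $S(x)$, and $\dim S(x)\le m$. Step 1 therefore applies at $x$, and gives

$$T(x)=S(x),\qquad G'(x)^*\Lambda\subset T(x)^\perp .$$

By Lemma 3.1(b), $\dim T(x)=m$ near $\bar x$, so $X=T(x)\oplus Z$. Moreover, every $\phi_\lambda$ has derivative zero almost everywhere along feasible Lipschitz curves near $\bar x$. Such curves stay in $\mathcal F_0$ if they start there.

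*Step 3: the parametrization.* Apply Lemma 3.4(a) to the unit sphere of $S$ with $\varepsilon=1/(2+2\|P\|)$. Given a small $\xi\in S$, put $x_0:=\bar x$ and $\xi_j:=\xi-P(x_j-\bar x)$. Obtain $x_{j+1}$ by following a curve from $x_j$ in the direction $\xi_j/\|\xi_j\|$ for the time $\|\xi_j\|$, and stop if $\xi_j=0$.

Then $\|\xi_{j+1}\|\le\frac12\|\xi_j\|$, and the total length of the curves is at most $4\|\xi\|$. So $(x_j)$ converges to a point $p(\xi)\in\mathcal F_0$ with $P(p(\xi)-\bar x)=\xi$ and $\|p(\xi)-\bar x\|\le4\|\xi\|$.

Now (5.3) gives (c). Every point near $\bar x$ has the form $p(\xi)+z$ with small $\xi$ and $z$. Hence, $\mathcal F$ coincides near $\bar x$ with the range of $p$, and (b) follows.

*Step 4: smoothness.* By (5.2), $p$ is Lipschitz near $0$. Applying (5.2) with $x=p(\xi)$ as the base point gives

$$\operatorname{dist}(x''-x',T(x))=o(\|x''-x'\|)\qquad\text{as }x',x''\to x\text{ in }\mathcal F.$$

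So $p$ is strictly differentiable at $\xi$, with derivative $(P|_{T(x)})^{-1}$. A mapping which is strictly differentiable throughout an open set is of class $C^1$. ∎

## 6. Classification of Bounded Feasible Sets

**Proposition 6.1.** *If $\mathcal F$ is bounded, then some connected component $M$ of $\mathcal F$ is a compact $C^1$-submanifold without boundary, and $\dim S(x)<\infty$ for all $x\in M$.*

*Proof.* Let $E$ be a compact saturated set. Let $A_n$ consist of all $v\in X^*$ of the form $v=G'(x)^*\lambda$, where $x$ maximizes $v$ on $E$, $\lambda\in\mathcal N_K(G(x))$, and $\|\lambda\|\le n$. Saturation gives $X^*=\bigcup_nA_n$. By Baire's theorem, some $\operatorname{cl}A_n$ contains a ball $B_\rho(v_0)$. We may assume that $v_0$ strongly exposes $E$ at a point $x_0$.

Let $(z_k)$ be any weakly null sequence of unit vectors. Choose unit functionals $u_k$ with $\langle u_k,z_k\rangle=1$, and pass to a subsequence with $u_k\rightharpoonup u$. Pick $v_k=G'(x_k)^*\lambda_k\in A_n$, with $x_k$ and $\lambda_k$ as in the definition of $A_n$, such that

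$$\|v_k-v_0-\tfrac\rho2(u_k-u)\|\to0 .$$

Then $v_k\rightharpoonup v_0$, and this convergence is uniform on the compact set $E$. So $(x_k)$ is a maximizing sequence for $v_0$, and $x_k\to x_0$. Consequently,

$$\phi_{\lambda_k}(x_0)\to0,\qquad\langle\lambda_k,G'(x_0)z_k\rangle\to\rho/2. \tag{6.1}$$

For all small $t>0$, it follows that

$$n\liminf g(x_0+tz_k)\ge\liminf\phi_{\lambda_k}(x_0+tz_k)\ge t\,\big(\rho/2-n\,\omega_{x_0}(t)\big)>0 .$$

Thus, $x_0$ is a defect point. If $S(x_0)$ were infinite dimensional, we could choose $(z_k)$ in its closure, and (6.1) would contradict Theorem 5.2. Hence $m:=\dim S(x_0)<\infty$.

The set $U:=\{x\in\mathcal F\mid\dim S(x)=m\}$ is open in $\mathcal F$ by Proposition 5.3. It is also closed. Indeed, a limit point has $\dim S\le m$ by Lemma 3.1(b), and then Proposition 5.3 shows that the dimension is constant near that point.

So the component $M$ of $x_0$ lies in $U$, is open in $\mathcal F$, and is a $C^1$-submanifold. In particular, $\mathcal F$ is subsmooth at the points of $M$. As in the proof of Theorem 4.2(b), $E\cap M$ is open and closed in $M$. Thus $M\subset E$, and $M$ is compact. ∎

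We fix this component. By Proposition 5.3(b), the cone $\Lambda_0:=\mathcal N_K(G(x))$ does not depend on $x\in M$, and

$$G'(x)^*\Lambda_0=N(x)=T(x)^\perp\qquad\forall x\in M.$$

The next two lemmas compare these representations at different points.

**Lemma 6.2.** *Let $\lambda\in\Lambda_0$. If $G'(x)^*\lambda=0$ for one $x\in M$, then this holds for all $x\in M$.*

*Proof.* Write $\phi:=\phi_\lambda$. It suffices to show that the closed set $\{x\in M\mid\phi'(x)=0\}$ is open in $M$. Suppose that $\phi'(\bar x)=0$, while points of $M$ with $\phi'\ne0$ accumulate at $\bar x$.

We use the notation of Proposition 5.3 and a Euclidean norm $|\cdot|$ on $S$. There is $c>0$ such that, for all small $\rho>0$, the estimates

$$\|z\|/c\le g(x)\le c\|z\|,\qquad|\phi(x)|\le c\|z\|$$

hold on the closed set $\Omega:=\{x=p(\xi)+z\mid|\xi|\le\rho,\ \|z\|\le\rho\}$. Fix such a $\rho$. For $\delta>0$, define

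$$H_\delta:=\phi+g^2/\delta,\qquad\psi(x):=\rho-|P(x-\bar x)| .$$

On $\Omega$, the inequality $H_\delta(x)<0$ forces $\|z\|\le c^3\delta$. Since $\phi(\bar x+z)=o(\|z\|)$, we have $\psi H_\delta\ge-o(\delta)$ uniformly on the slice $\xi=0$.

Next, choose $x_1=p(\xi_1)$ with $|\xi_1|<\rho$ and $\phi'(x_1)\ne0$. Since $\phi'(x_1)$ vanishes on $T(x_1)$, there is $z_1\in Z$ with $a:=-\phi'(x_1)z_1>0$. After scaling, $c^2\|z_1\|^2\le a/2$. Then

$$H_\delta(x_1+\delta z_1)\le-a\delta/2+o(\delta).$$

Hence, there is $\sigma>0$ such that $\psi H_\delta\le-\sigma\delta$ at this point for all small $\delta$.

Ekeland's principle gives $x=p(\xi)+z\in\Omega$ with $\psi(x)H_\delta(x)\le-\sigma\delta$ which minimizes $\psi H_\delta+\sigma\delta\|\cdot-x\|$ on $\Omega$. For small $\delta$, the estimates above imply $0<|\xi|<\rho$ and $\|z\|<\rho$. So $x$ is an interior point of $\Omega$, and $\psi$ is smooth near $x$.

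Put $h:=-H_\delta(x)\ge\sigma\delta/\rho$. Clarke's calculus gives $\mu\in\partial d_K(G(x))$ such that

$$\tilde\lambda:=\frac{\psi(x)}h\Big(\lambda+\frac{2g(x)}\delta\,\mu\Big)\qquad\text{satisfies}\qquad\|G'(x)^*\tilde\lambda-\psi'(x)\|\le\frac{\sigma\delta}h\le\rho .$$

By (2.1), we have $\phi_{\tilde\lambda}(x)\ge\psi(x)H_\delta(x)/h\ge-\rho$. Hence $G'(x)^*\tilde\lambda\in\mathcal M(x,\rho)$.

Finally, $\psi'(x)=\ell\circ P$, where $\ell\in S^*$ has Euclidean norm one. Let $\rho\searrow0$ along a sequence for which $\ell$ converges to some $\bar\ell$. Then $x\to\bar x$, and regularity gives $\bar\ell\circ P\in N(\bar x)=S^\perp$. This contradicts $\bar\ell\neq0$. ∎

**Lemma 6.3.** *Let $x_0,x_1\in M$, let $(\lambda_k)\subset\Lambda_0$ be bounded, and let $(z_k)$ be a weakly null sequence of unit vectors. Then*

$$\langle\lambda_k,(G'(x_1)-G'(x_0))z_k\rangle\to0 .$$

*Proof.* By compactness and Proposition 5.3(c), there are $t_0,c>0$ such that $G'$ is bounded and $\operatorname{dist}(\cdot,M)\le c\,g$ on $M+B_{t_0}(0)$. Fix $t\in(0,t_0]$ and $x\in M$.

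The sequence $(x+tz_k)$ has no norm convergent subsequence, and $M$ is compact. Hence $\liminf g(x+tz_k)>0$. Moreover, $\phi_{\lambda_k}(x+tz_k)$ is bounded because $\phi_{\lambda_k}(x)=0$. Lemma 5.1 gives

$$\langle\lambda_k,G'(x+tz_k)d\rangle\to0\qquad\forall d\in T(x).$$

Integrate along a piecewise $C^1$-path in $M$ from $x_0$ to $x_1$. By dominated convergence,

$$\phi_{\lambda_k}(x_1+tz_k)-\phi_{\lambda_k}(x_0+tz_k)\to0 .$$

This difference equals $t\langle\lambda_k,(G'(x_1)-G'(x_0))z_k\rangle$ up to an error of at most $t\|\lambda_k\|(\omega_{x_0}(t)+\omega_{x_1}(t))$. Divide by $t$, let $k\to\infty$, and then let $t\to0$. ∎

**Theorem 6.4.** *Let $X$ be reflexive and infinite dimensional. For a nonempty, bounded, connected set $M\subset X$, the following are equivalent.*

*(a) $M$ has a w-regular description with $C=X$.*

*(b) $M$ is a compact, finite-dimensional, stably parallelizable $C^1$-submanifold without boundary.*

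*In this case, the description can be chosen to satisfy RZKCQ at every feasible point as well.*

*Proof.* (a)⇒(b). By Proposition 6.1, only stable parallelizability remains to be shown. Fix $x_0\in M$ and put $N_0:=T(x_0)^\perp$. For $x\in M$, define

$$A_x\colon N_0\to X^*,\qquad A_x\big(G'(x_0)^*\lambda\big):=G'(x)^*\lambda\qquad(\lambda\in\Lambda_0).$$

This is well defined. Indeed, if $G'(x_0)^*\lambda=G'(x_0)^*\lambda'$, choose $\lambda''\in\Lambda_0$ with $G'(x_0)^*\lambda''=-G'(x_0)^*\lambda$, and apply Lemma 6.2 to $\lambda+\lambda''$ and $\lambda'+\lambda''$.

The mapping $A_x$ is additive and positively homogeneous, hence linear. It is injective by Lemma 6.2, and its range is $T(x)^\perp$. The operator $A_{x_0}$ is the inclusion $\iota\colon N_0\to X^*$. Proposition 5.3(d) gives

$$\|A_x-A_{x'}\|\le\kappa\|G'(x)-G'(x')\| .$$

By Lemma 6.3 and Proposition 5.3(d), the adjoint of $A_x-\iota$ maps weakly null sequences in $X$ to norm null sequences. Since $X$ is reflexive, $A_x-\iota$ is compact. Consequently,

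$$A_{x,s}:=\iota+s(A_x-\iota),\qquad(x,s)\in M\times[0,1],$$

is a norm continuous family of Fredholm operators.

By compactness of $M\times[0,1]$, there is a finite-dimensional subspace $V\subset X^*$ with $A_{x,s}N_0+V=X^*$ for all $(x,s)$. The spaces $\mathcal E_{x,s}:=A_{x,s}^{-1}(V)$ are the kernels of a continuous family of surjective Fredholm operators into $X^*/V$. They therefore form a vector bundle over $M\times[0,1]$. Its restriction to $s=0$ is trivial, and hence so is its restriction to $s=1$. For every $x$, the sequence

$$0\longrightarrow\mathcal E_{x,1}\xrightarrow{\ A_x\ }V\xrightarrow{\ v\mapsto v|_{T(x)}\ }T(x)^*\longrightarrow0$$

is exact. So the sum of $T^*M\cong TM$ and a trivial bundle is trivial.

(b)⇒(a). By compactness, finitely many functionals in $X^*$ define an immersion of $M$. This immersion separates pairs of distinct points near the diagonal, and finitely many further functionals separate the remaining pairs. We obtain an embedding of $M$ into a Euclidean space.

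Its normal bundle is stably trivial because $TM$ is. Each additional functional adds a trivial line bundle to the normal bundle. Hence, there is a finite-rank projection $P$, with range $X_0$ and kernel $Z$, which embeds $M$ onto a submanifold $M_0\subset X_0$ with trivial normal bundle.

Partitions of unity provide the following objects:

- a mapping $h\in C^1(X_0,Z)$ with $M=\{\xi+h(\xi)\mid\xi\in M_0\}$;
- an open set $O\supset M_0$ in $X_0$ and a $C^1$-submersion $q\colon O\to\mathbb R^l$ with $q^{-1}(0)=M_0$, obtained by patching local defining mappings whose derivatives approximate a fixed trivialization of the normal bundle;
- a function $\zeta\in C_c^\infty(O)$ which equals $1$ near $M_0$.

Extend $\zeta$ and $\zeta q$ by zero, and set

$$G_1(x):=\big((\zeta q)(Px),\ x-Px-h(Px)\big)\in\mathbb R^l\times Z,$$

$$G(x):=\big(G_1(x),\zeta(Px)\big),\qquad K:=\{0\}\times[\tfrac12,\infty).$$

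Then $G^{-1}(K)=M$. If $x_k\rightharpoonup x$, then $Px_k\to Px$. Hence $G(x_k)\rightharpoonup G(x)$, and $G'(x_k)\to G'(x)$ in norm. In particular, $(*)$ holds.

At $\bar x\in M$, the operator $G_1'(\bar x)$ is surjective and the last constraint is inactive, so RZKCQ holds. Let $x_k\rightharpoonup\bar x$ and $\mathcal M(x_k,r_k)\ni v_k\rightharpoonup v$. For large $k$, we have $\zeta'(Px_k)=0$, so $v_k=G_1'(x_k)^*\lambda_k$ for some $\lambda_k$. Surjectivity of $G_1'(\bar x)$ and norm convergence of the derivatives show that $(\lambda_k)$ is bounded. Thus $v\in\operatorname{range}G_1'(\bar x)^*=\mathcal M(\bar x,0)$. ∎

## 7. Consequences and Examples

**Corollary 7.1.** *A nonempty, bounded, closed, convex subset of $X$ has a w-regular description if and only if it is norm compact. It has one with $C=X$ if and only if it is a singleton.*

*Proof.* Necessity in the first statement is Theorem 4.2(b). For sufficiency, take the set itself as $C$, and $G=0$, $K=\{0\}$. Weak and norm convergence then agree in $C$, so this description is w-regular.

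The second statement follows from Theorem 6.4. Indeed, if a compact convex set is a manifold without boundary, every linear functional vanishes on the tangent space at a maximizer. By convexity, the functional is constant on the set. ∎

**Example 7.2** (Box constraints). Let $\Omega\subset\mathbb R^n$ be a domain, and let $u_a,u_b\in L^2(\Omega)$ satisfy $u_a\le u_b$ and $u_a\ne u_b$. The set $\{u\mid u_a\le u\le u_b\}$ is bounded, convex, and not compact. Its natural description is sw-AKKT regular [4]. By Corollary 7.1, no description satisfying $(*)$ is w-AKKT regular at all of its points.

**Example 7.3** (State equations). Let $C=X$, $G=(G_1,G_2)$, and $K=\{0\}\times K_2$. Suppose that $G_1'(\bar x)$ is not compact at some feasible point $\bar x$, as is typical for a partial differential equation. Then there are weakly null unit vectors $z_k$ with $\inf_k\|G_1'(\bar x)z_k\|>0$, so $\bar x$ is a defect point. By Theorem 5.2, the description cannot be w-regular unless the linearization cone at $\bar x$ is a subspace. A single active inequality can therefore rule it out.

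**Example 7.4** (Projections). Metric projections in Hilbert spaces need not be weakly continuous, see [16]. In fact, the projection $P_C$ onto a nonempty, bounded, closed, convex set is weakly sequentially continuous only if $C$ is compact. To see this, note that $v\in\mathcal N_C(x)$ means $x=P_C(x+v)$. Weak sequential continuity thus makes the description with $G=0$ and $K=\{0\}$ w-regular, and Corollary 7.1 applies. This convex special case may be known.

**Example 7.5** (Topology). Finite-dimensional spheres and tori, and closed orientable surfaces, are stably parallelizable. They have w-regular descriptions with $C=X$ under every $C^1$-embedding into $X$. The projective plane and the Klein bottle have none, because stably parallelizable manifolds are orientable.

**Example 7.6** (The assumptions). None of the following assumptions can be dropped from Theorems 4.2(b) and 6.4.

- *Condition $(*)$.* Describe the unit sphere of $\ell^2$ by $\|x\|^2-1=0$. If $x_k\rightharpoonup\bar x\ne0$ and $2\lambda_kx_k\rightharpoonup v$, then $(\lambda_k)$ is bounded and $v\in\mathbb R\bar x$. So every feasible point is w-AKKT regular.
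- *Connectedness.* In $\ell^2$, consider $(x_n-x_n^2)_n=0$ and $\|x\|^2\le1$. Condition $(*)$ holds, and $\mathcal F=\{0,e_1,e_2,\dots\}$ is not compact. The derivative of the equation is invertible at feasible points, so $\mathcal M(x,0)=\ell^2$ there.
- *Boundedness.* Take $G=0$, $K=\{0\}$, and $C=X$.
- *Reflexivity.* Let $X=Y=C=\ell^1$, let $G$ be the identity, and let $K$ be the unit ball. By Schur's property, this description is w-regular. Here Definition 2.1 is read with weak\* convergence of $(v_k)$, as in [4].

## 8. Final Remarks

In an infinite-dimensional reflexive space and under $(*)$, requiring w-AKKT regularity at all points of a bounded, connected, subsmooth feasible set forces norm compactness. For feasible sequences, weak convergence is then already strong convergence. Without abstract constraints, subsmoothness need not be assumed, and the possible sets are classified by Theorem 6.4. These results do not restrict sw-AKKT regularity, nor w-AKKT regularity at a single point.

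One might weaken Definition 2.1 by admitting only sequences with $g(x_k)\to0$ and $r_k=0$. Sections 3 and 4 use only such sequences, so Theorem 4.2 persists under this change. Sections 5 and 6 rely on the definition exactly as given in [4].

Two questions remain open. We do not know whether subsmoothness can be removed from Theorem 4.2(b) when $C\ne X$. Nor do we have a classification of the unbounded sets with a w-regular description.

## References

[1] R. Andreani, J. M. Martínez, A. Ramos, P. J. S. Silva, *A cone-continuity constraint qualification and algorithmic consequences*, SIAM J. Optim. 26 (2016).

[2] M. F. Atiyah, *K-Theory*, Benjamin, 1967, Appendix.

[3] D. Aussel, A. Daniilidis, L. Thibault, *Subsmooth sets: functional characterizations and related concepts*, Trans. Amer. Math. Soc. 357 (2005).

[4] E. Börgens, C. Kanzow, P. Mehlitz, G. Wachsmuth, *New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions*, SIAM J. Optim. 30 (2020); arXiv:1912.06531.

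[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[6] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.

[7] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[8] K. D. Elworthy, A. J. Tromba, *Differential structures and Fredholm maps on Banach manifolds*, Proc. Sympos. Pure Math. 15 (1970).

[9] J. Guddat, H. Th. Jongen, J. Rückmann, *On stability and stationary points in nonlinear optimization*, J. Austral. Math. Soc. Ser. B 28 (1986).

[10] C. Kanzow, D. Steck, *Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods*, arXiv:1810.00406.

[11] A. Y. Kruger, P. Mehlitz, *Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness*, arXiv:2110.07268.

[12] A. S. Lewis, A. Nicolae, T. Tian, *Local geometry of feasible regions via smooth paths*, arXiv:2408.06984.

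[13] R. B. Moreira, M. R. C. do Monte, V. A. de Oliveira, *A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions*, arXiv:2605.29898.

[14] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer, 1993.

[15] W. Szlenk, *The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces*, Studia Math. 30 (1968).

[16] E. H. Zarantonello, *Projections on convex sets in Hilbert space and spectral theory*, in Contributions to Nonlinear Functional Analysis, Academic Press, 1971.
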